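# How many doses does threshold estimation need? Minimax asymptotics for analytic dose-response curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how a budget of $N$ responses should be divided between $n$ doses and their replicates in order to locate the threshold at which a dose-response curve leaves its baseline. The curve has a cusp of known order $k$ at the threshold, and its branch beyond the threshold is analytic in a known strip. The errors are Gaussian and the design is chosen in advance. The best root mean squared error is of order $N^{-1/2}(\log N)^{2k-1}$. Even with the best placement and replication of the doses, it is attainable if and only if $n$ is at least of order $\log^2N$. For $k=1$ and $n/\log N\to\infty$ we obtain the sharp trade-off: the minimax mean squared error $R$, optimized over designs, satisfies
$$\frac n2\log\Big(1+\frac{a^2NR}{\sigma^2n}\Big)\sim\frac{\Delta}{8}\log^2N.$$
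Here $a$ is the smallest admissible slope at the threshold, $\sigma^2$ is the error variance, and $\Delta$ is an explicit difference of two condenser capacities. Corresponding results are given for replicated equispaced and random designs.

Keywords: *Analytic function, change point, condenser capacity, minimax lower bound, optimal design, replication.*

## 1 Introduction

Consider responses generated by
$$Y=\mu(X)+\epsilon,\tag{1}$$
where $X\in[0,1]$ is a dose, $\epsilon$ is a centered error, and
$$\mu(x)=\tau+(x-d_0)_+^k\,g(x),\qquad g>0.\tag{2}$$
The curve stays at the baseline $\tau$ up to the threshold $d_0$ and has a cusp of order $k$ there. The quantities $\tau$, $g$ and $d_0$ are unknown, and the aim is to estimate $d_0$.

Mallik, Sen, Banerjee and Michailidis (2013), henceforth MSBM, studied this problem with $m$ replicates at each of $n$ doses, so that the budget is $N=mn$. They showed that the $p$-value estimator of Mallik et al. (2011) has error of order $n^{-\min(1,\beta/(2k))}$ when $m=m_0n^\beta$. The best allocation for that estimator uses about $N^{1/(2k+1)}$ doses and gives an error of order $N^{-1/(2k+1)}$. Their analysis requires only $k$ continuous derivatives to the right of $d_0$.

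Many curves of interest, including the one in their simulations, are analytic to the right of $d_0$. We ask how far the error and the number of doses can then be reduced by any estimator and any design fixed in advance.

An analytic $g$ is approximated to within $1/N$ by a polynomial of degree $O(\log N)$. A parameter count therefore suggests that $O(\log N)$ well placed doses should suffice. We show that the count is misleading. The optimal error is of order $N^{-1/2}(\log N)^{2k-1}$, and order $\log^2N$ doses are necessary and sufficient to attain it. No design with $O(\log N)$ doses attains even $N^{-1/2+o(1)}$. For $k=1$ and $n/\log N\to\infty$, the minimax mean squared error is
$$\frac{\sigma^2}{a^2m}\left[\exp\left\{(1+o(1))\frac{\Delta\log^2N}{4n}\right\}-1\right],\qquad m=N/n,\tag{3}$$
with an explicit constant $\Delta$. These statements concern Gaussian errors and the class of curves specified in Section 2.1.

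That extra smoothness helps in locating a singularity is known; see Neumann (1997). The closest statistical result is that of Goldenshluger, Tsybakov and Zeevi (2006). In white noise they obtain the rate $N^{-1/2}(\log N)^{k-1/2}$ when, essentially, the $k$-th derivative is a step plus a single analytic function. The same analytic function is then observed on both sides of the change point. In (2) all derivatives of order at least $k$ may jump, and the data on the left say nothing about $g$. As we show, this doubles the power of the logarithm. Moreover, the number of doses has no counterpart in white noise. Parametric versions of (2) were treated by Döring and Jensen (2015). Hušková, Neumeyer and Selk (2026) treat nonparametric versions, including (2) with Lipschitz $g$. For $k\ge1$, the rates they derive for a pure power are at best $N^{-1/(2k+1)}$ up to logarithms.

A quadratic relation between degree and number of nodes is familiar in numerical analysis. Stable polynomial approximation of degree $p$ from equispaced nodes needs order $p^2$ nodes; see Coppersmith and Rivlin (1992), Platte, Trefethen and Kuijlaars (2011) and, for extrapolation, Demanet and Townsend (2019). There the obstruction disappears if the nodes cluster at the endpoints; see Adcock, Platte and Shadrin (2019). In our problem the relevant endpoint is the unknown $d_0$. We prove that the obstruction then persists for every placement and replication of the doses, and we find its sharp constant when $k=1$.

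The proofs reduce threshold estimation to predicting an analytic function at a point from the doses on its right. The logarithms of these prediction variances, suitably normalized, add up to a mutual information. This is the chain rule used by Srinivas et al. (2012, Lemma 5.3), a discrete relative of the identity of Duncan (1970). The mutual information is in turn governed by a capacity, as are the widths and entropy of classes of analytic functions (Widom, 1972; Fisher and Micchelli, 1980).

Section 2 gives the assumptions and notation. Section 3 states the results for optimal designs, and Section 4 those for the two designs considered by MSBM. All proofs are in the Appendix.

## 2 Problem formulation

A *design with budget $N$ and at most $n$ doses* consists of at most $n$ non-random points $x_i\in[0,1]$, not necessarily distinct, and positive integers $m_i$ with $\sum_im_i\le N$. We observe
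$$Y_{ij}=\mu(x_i)+\epsilon_{ij},\qquad 1\le j\le m_i.$$

### 2.1 Basic assumptions

Fix an integer $k\ge1$ and constants $0<d_1<d_2<1$, $0<a<L$ and $\omega,\sigma>0$. All of these are regarded as known. Let $S=\{z\in\mathbb C:|\operatorname{Im}z|<\omega\}$.

1. The function $\mu$ has the form (2), with $|\tau|\le L$ and $d_0\in[d_1,d_2]$.
2. The function $g$ is analytic on $S$ and real on $\mathbb R$, with $|g|\le L$ on $S$ and $g\ge a$ on $[0,1]$.
3. The errors are i.i.d. $N(0,\sigma^2)$.

Let $\mathcal M$ be the class defined by Assumptions 1 and 2. Its members satisfy the cusp assumption of MSBM and need not be monotone. Define
$$R(N,n)=\inf_{\text{designs}}\ \inf_{\hat d}\ \sup_{\mu\in\mathcal M}E(\hat d-d_0)^2,$$
where the first infimum is over designs with budget $N$ and at most $n$ doses.

### 2.2 The capacity constant

Let $\mathbf K(r)=\int_0^{\pi/2}(1-r^2\sin^2t)^{-1/2}dt$, and put
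$$\mathcal C(s)=\frac2\pi\,\frac{\mathbf K(\tanh s)}{\mathbf K(\operatorname{sech}s)},\qquad s>0.$$
This function is smooth and has a positive derivative. With $\kappa_0=\pi/(4\omega)$, the number $\mathcal C(\kappa_0\ell)$ is the Green capacity, relative to $S$, of a real interval of length $\ell$. Set
$$\rho(d)=\kappa_0\,\mathcal C'(\kappa_0(1-d)),\qquad \Delta=\int_{d_1}^{d_2}\rho=\mathcal C(\kappa_0(1-d_1))-\mathcal C(\kappa_0(1-d_2)).$$

For $A>0$ define
$$V_N(A)=\frac{\sigma^2n}{N}\left\{\exp\Big(\frac{A\log^2N}{4n}\Big)-1\right\}.$$
When $n/\log N\to\infty$, the inequalities $y\le e^y-1\le ye^y$ and convexity give
$$\frac{\sigma^2A\log^2N}{4N}\le V_N(A)\le N^{-1+o(1)},\qquad V_N(\lambda A)\ge\lambda V_N(A)\quad(\lambda\ge1).\tag{4}$$
By the last inequality, a factor $1+o(1)$ can be absorbed into an arbitrarily small change of $A$.

## 3 Main results

### 3.1 The trade-off between doses and replicates

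**Theorem 1.** *Let Assumptions 1–3 hold, and let $N\to\infty$ with $n/\log N\to\infty$. For any $0<A<\Delta<A'$ there are constants $c,C>0$ such that, for all large $N$,*
$$c\,(\log N)^{4k-4}\,V_N(A)\ \le\ R(N,n)\ \le\ C\,(\log N)^{4k-4}\,V_N(A').\tag{5}$$
*If $k=1$, one can take $c=C=a^{-2}$. Equivalently, for $k=1$,*
$$\frac n2\log\Big(1+\frac{a^2N\,R(N,n)}{\sigma^2n}\Big)\sim\frac\Delta8\log^2N.\tag{6}$$

The proof is in Section A.1. The upper bound is attained by a design that assigns the same number of replicates to each of its doses, some of which may coincide.

**Remark 1.** *The left side of (6) is the Shannon capacity of $n$ uses of a Gaussian channel with signal-to-noise ratio $a^2mR/\sigma^2$. The right side is the information needed to extend an analytic function from $[d_2,1]$ to $[d_1,1]$ at resolution $N^{-1/2}$. In the proof, each dose in $[d_1,d_2]$ carries a share of this information, and it can carry a large share only if the curve at that dose is poorly predicted from the higher doses.*

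**Remark 2.** *Suppose $k=1$. If $n/\log^2N\to t\in(0,\infty)$, then*
$$\frac{N\,R(N,n)}{\log^2N}\to\frac{\sigma^2}{a^2}\,t\,\big(e^{\Delta/(4t)}-1\big).$$
*If $n/\log^2N\to\infty$, the limit is $\sigma^2\Delta/(4a^2)$. When $n=o(\log^2N)$, the theorem identifies the exponent in (3) to first order, but does not identify the risk up to a constant factor.*

### 3.2 The number of doses

**Corollary 1.** *Let Assumptions 1–3 hold, and let $n=n_N$ be any sequence of positive integers.*

*(i) $R(N,n)$ is always at least of order $(\log N)^{4k-2}/N$. It is of exactly this order if and only if $\liminf n/\log^2N>0$.*

*(ii) $R(N,n)=N^{-1+o(1)}$ if and only if $n/\log N\to\infty$.*

*(iii) For each $\theta>0$ there is $t<\infty$ such that $R(N,\lceil t\log N\rceil)\le N^{-1+\theta}$ for all large $N$.*

The proof is in Section A.2. By (iii), a logarithmic number of doses already improves on the error $N^{-1/(2k+1)}$ by a power of $N$. This improvement uses analyticity, and it does not contradict the optimality that MSBM expect over their larger class.

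**Remark 3.** *All our upper bounds use only that the errors are independent, with mean zero and variance at most $\sigma^2$. All our lower bounds use only nondecreasing curves with $\tau=0$ and $g$ uniformly close to $a$. Knowledge of the baseline, or of monotonicity, would therefore not change the results. Sequential choice of the doses is not covered.*

## 4 Equispaced and random design settings

We now turn to the designs of MSBM, which have $m$ replicates per dose and $N=mn$. Let $R^{\rm eq}$ be the minimax mean squared error over $\mathcal M$ for the doses $x_i=i/n$, $1\le i\le n$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $n/\log N\to\infty$ and $m\ge\log^3N$. Then the conclusions of Theorem 1 hold for $R^{\rm eq}$, with $\Delta$ replaced by $\max_{[d_1,d_2]}\rho$.*

Next let the doses be i.i.d. with a continuous positive density $f$ on $[0,1]$, independently of the errors. Let $R^f$ be the minimax mean squared error, with the expectation taken over both doses and errors.

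**Theorem 3.** *Let Assumptions 1–3 hold, with $m\sim m_0n^\beta$ for some $m_0,\beta>0$. Then $R^f\asymp(\log N)^{4k-2}/N$. If $k=1$, then*
$$R^f\sim\frac{\sigma^2}{4a^2}\,\max_{d\in[d_1,d_2]}\frac{\rho(d)}{f(d)}\cdot\frac{\log^2N}{N}.$$

The proofs are in Sections A.3 and A.4.

**Remark 4.** *Every $\beta>0$ is thus rate optimal over $\mathcal M$, whereas the $p$-value estimator is at its best only for $\beta=2k$. The infimum of $\max(\rho/f)$ over densities is $\Delta$. It is approached by taking $f$ close to $\rho/\Delta$ on $[d_1,d_2]$, that is, by spreading the doses evenly on the scale of capacity.*

## A Appendix

We first set up the prediction problem used in all the proofs. The letter $C$ denotes constants that may change from line to line and do not depend on $N$, on the design, or on $\mu\in\mathcal M$.

For $\kappa>0$ let $K(x,y)=\operatorname{sech}\kappa(x-y)$, and let $\mathcal H$ be its reproducing kernel Hilbert space. The Fourier transform of $\operatorname{sech}\kappa x$ is $(\pi/\kappa)\operatorname{sech}(\pi t/(2\kappa))$. By the Paley–Wiener theorem, $\mathcal H$ therefore consists of the functions $u$ that are real on $\mathbb R$, analytic on $|\operatorname{Im}z|<\pi/(4\kappa)$, and satisfy
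$$\|u\|^2=\frac\kappa\pi\sup_{|y|<\pi/(4\kappa)}\int|u(x+iy)|^2dx<\infty.\tag{7}$$
On each narrower strip, $|u|+|u'|\le C\|u\|$.

For $T>0$ and a finite measure $\xi$ on $\mathbb R$, define
$$v_\xi(x)=\max\Big\{u(x)^2:\ u\in\mathcal H,\ \ \|u\|^2/T+\int u^2d\xi\le1\Big\}.\tag{8}$$
This is positive, continuous in $x$, and nonincreasing in $\xi$. Write $v_\xi^+(x)$ for the same quantity with $\xi$ restricted to $(x,\infty)$. With a fixed design we associate $\xi=\sigma^{-2}\sum_im_i\delta_{x_i}$. With the random design we associate $\xi(dx)=N\sigma^{-2}f(x)\,dx$.

If $\xi=\sum_iw_i\delta_{x_i}$, Hilbert space duality gives
$$v_\xi(x)=\min_{\lambda}\Big\{T\Big\|K(x,\cdot)-\sum_i\lambda_iK(x_i,\cdot)\Big\|^2+\sum_i\lambda_i^2/w_i\Big\}.\tag{9}$$
Let $Z$ be a centered Gaussian process with covariance $TK$, observed at the $x_i$ with independent $N(0,1/w_i)$ errors. By (9), $v_\xi(x)$ is the conditional variance of $Z(x)$ given these observations. Twice the mutual information between $Z$ and the observations is
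$$\Lambda(\xi)=\log\det\big(\delta_{ij}+T\sqrt{w_iw_j}\,K(x_i,x_j)\big)_{i,j}.$$

We use one classical fact from potential theory. For $\ell>0$ let
$$D_p=\max_{y_1,\dots,y_p\in[0,\ell]}\ \prod_{i<j}\tanh^2\kappa(y_i-y_j),\qquad D_0=D_1=1.$$
Then
$$p^{-2}\log D_p\to-1/\mathcal C(\kappa\ell)\qquad(p\to\infty).\tag{10}$$
Indeed, $y\mapsto\tanh\kappa y$ maps $[0,\ell]$ to $[0,r]$, where $r=\tanh\kappa\ell$, and turns $|\tanh\kappa(y_i-y_j)|$ into the pseudo-hyperbolic distance of the unit disc. The limit in (10) is therefore the logarithm of the hyperbolic transfinite diameter of $[0,r]$. This equals minus the modulus of the disc slit along $[0,r]$ (Tsuji, 1959, Chapter III). That modulus is $\frac\pi2\mathbf K(\sqrt{1-r^2})/\mathbf K(r)$ (Lehto and Virtanen, 1973, Section II.2).

**Lemma 1.** *Fix $\kappa,\ell>0$, and let $\xi$ have finite support.*

*(a) $\Lambda(\xi+w\delta_x)=\Lambda(\xi)+\log\{1+w\,v_\xi(x)\}$.*

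*(b) The function $v_\xi$ is nonincreasing to the left of the support of $\xi$.*

*(c) If $\xi$ is supported on an interval of length $\ell$ and $T\xi(\mathbb R)\le W$, then $4\Lambda(\xi)\le(1+o(1))\,\mathcal C(\kappa\ell)\log^2W$.*

*(d) If $v_\xi\le T/W$ on an interval of length $\ell$, then $4\Lambda(\xi)\ge(1-o(1))\,\mathcal C(\kappa\ell)\log^2W$.*

*The $o(1)$ terms refer to $W\to\infty$ and are uniform in $\xi$ and $T$.*

*Proof.* Part (a) is the Schur complement formula. Cauchy's determinant, in the variables $e^{2\kappa y_i}$, gives
$$\det\big(K(y_i,y_j)\big)=\prod_{i<j}\tanh^2\kappa(y_i-y_j).$$
Expanding in principal minors, we obtain
$$e^{\Lambda(\xi)}=\sum_I\pi_I,\qquad \pi_I=\prod_{i\in I}Tw_i\prod_{i<j\in I}\tanh^2\kappa(x_i-x_j),\tag{11}$$
where $I$ ranges over all sets of indices. Applying (11) to $\xi+w\delta_x$ and using (a) yields
$$v_\xi(x)=T\,\frac{\sum_I\pi_I\prod_{i\in I}\tanh^2\kappa(x-x_i)}{\sum_I\pi_I}.$$
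This proves (b).

By (10) and maximization of a quadratic in $p$,
$$\max_{p\ge0}\log(W^pD_p)\sim\tfrac14\,\mathcal C(\kappa\ell)\log^2W.$$
Under the hypothesis of (c), (11) gives
$$e^{\Lambda(\xi)}\le\sum_pW^pD_p/p!\le e\max_pW^pD_p,$$
which proves (c).

For (d), take points $y_1,\dots,y_p$ in the given interval that attain $D_p$. The covariance matrix of $(Z(y_i))_{i\le p}$ has determinant $T^pD_p$. By Hadamard's inequality, its conditional covariance matrix given the observations has determinant at most $(T/W)^p$. The observations carry no more information about this vector than about $Z$. Hence $\Lambda(\xi)\ge\log(W^pD_p)$ for every $p$. □

### A.1 Proof of Theorem 1

The next two lemmas relate the risk to the one-sided prediction variance $v_\xi^+$. Their proofs follow that of the theorem.

**Lemma 2.** *Fix $\kappa<\kappa_0$, $\theta\in(0,1)$ and $d'\in(d_1,d_2)$, and let $T=N^{-\theta}$. For large $N$, under any fixed design or the random design, every estimator satisfies*
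$$\sup_{\mathcal M}E(\hat d-d_0)^2\ge c_N(\log N)^{4k-4}\sup_{[d_1,d']}v_\xi^+.$$
*Here $c_N$ does not depend on the design and has a positive limit, which is $a^{-2}$ if $k=1$.*

**Lemma 3.** *Fix $A,c_0>0$ and $d_3\in(d_2,1)$. Let $\kappa=\kappa_0$, $T=(\log N)^{2k+2}$ and $n/\log N\to\infty$. Consider a fixed design with budget $N$ that has $m\ge\log^3N$ replicates at each dose and at least $c_0N$ responses at doses in $[0,d_1]$. If $v_\xi^+\le V_N(A)$ on $[d_1,d_3)$, then for large $N$ some estimator satisfies*
$$\sup_{\mathcal M}E(\hat d-d_0)^2\le C_N(\log N)^{4k-4}V_N(A).$$
*Here $C_N$ does not depend on the design and has a finite limit, which is $a^{-2}$ if $k=1$.*

*The lower bound.* Take $A_1\in(A,\Delta)$. By continuity, choose $\kappa<\kappa_0$, $\theta\in(0,1/2)$ and $d'\in(d_1,d_2)$ such that
$$(1-2\theta)^2\,\mathcal C(\kappa(1-d_1))-\mathcal C(\kappa(1-d'))>A_1.\tag{12}$$
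Let $T=N^{-\theta}$. Consider any design, and put $\bar v=\sup_{[d_1,d']}v_\xi^+$. By Lemma 2 and (4), it suffices to show that $\bar v\ge V_N(A_1)$ for all large $N$, uniformly over designs. If $\bar v>N^{-1+\theta}$, this follows from (4). So suppose that $\bar v\le N^{-1+\theta}$.

We construct an auxiliary measure $\zeta$ on $[d',1]$. Start from $\zeta=0$. As long as $v_\zeta>1/N$ somewhere in $[d',1]$, add an atom of mass $N$ at such a point. After $j$ steps, Lemma 1(a) and (c) give
$$j\log2\le\Lambda(\zeta)\le C\log^2(jN).$$
For large $N$ the construction therefore stops within $\log^3N$ steps.

Put $\xi_1=\zeta+\xi|_{(d',1]}$ and $\xi_2=\xi_1+\xi|_{[d_1,d']}$. For large $N$ we have $T\xi_1(\mathbb R)\le N$. Also,
$$v_{\xi_2}\le N^{-1+\theta}=T/N^{1-2\theta}\quad\text{on }[d_1,1].$$
Lemma 1(c) and (d), together with (12), yield
$$\Lambda(\xi_2)-\Lambda(\xi_1)\ge\tfrac14A_1\log^2N.$$

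Now pass from $\xi_1$ to $\xi_2$ by adding the doses in $[d_1,d']$ in decreasing order. When $x_i$ is added, all doses to its right are already present, so the current variance at $x_i$ is at most $\bar v$. By Lemma 1(a) and Jensen's inequality,
$$\Lambda(\xi_2)-\Lambda(\xi_1)\le\sum_i\log\Big(1+\frac{m_i\bar v}{\sigma^2}\Big)\le n\log\Big(1+\frac{N\bar v}{n\sigma^2}\Big).$$
The last two displays give $\bar v\ge V_N(A_1)$.

*The upper bound.* We may assume that $n\le\log^3N$, because reducing a larger $n$ to $\lfloor\log^3N\rfloor$ changes $V_N$ by a factor $1+o(1)$. Take $\kappa$ and $T$ as in Lemma 3. Let $m=\lfloor N/n\rfloor$ and $w=m/\sigma^2$. Choose $\Delta<A_1<A_2<A'$, and then $d_3\in(d_2,1)$ and $\theta\in(0,1)$ with
$$\mathcal C(\kappa_0(1-d_1))-(1-\theta)^2\,\mathcal C(\kappa_0(1-d_3))<A_1.\tag{13}$$
We place doses one at a time in $[d_1,1]$, each adding an atom of mass $w$ to $\xi$. As long as at most $n$ doses have been placed, Lemma 1(c) gives
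$$4\Lambda(\xi)\le(1+o(1))\,\mathcal C(\kappa_0(1-d_1))\log^2N.\tag{14}$$

In the first phase, place a dose at any point of $[d_3,1]$ where $v_\xi>N^{-1+\theta}$, until no such point remains. Each step increases $\Lambda$ by at least $(\theta-o(1))\log N$. By (14), the phase ends after $O(\log N)=o(n)$ steps. At that time Lemma 1(d) gives
$$4\Lambda(\xi)\ge(1-o(1))(1-\theta)^2\,\mathcal C(\kappa_0(1-d_3))\log^2N.\tag{15}$$

In the second phase, place a dose at the largest point of $[d_1,d_3]$ where $v_\xi\ge V_N(A_2)$, until no such point remains. Each step increases $\Lambda$ by at least
$$\log\{1+wV_N(A_2)\}\ge\frac{mn}{N}\cdot\frac{A_2\log^2N}{4n},$$
by concavity of the logarithm. Since $mn/N\to1$, (13)–(15) show that this phase ends after at most $(A_1/A_2+o(1))n$ steps. A fixed positive fraction of the $n$ doses is left, and we place these in $[0,d_1)$.

Since $v_\xi$ can only decrease, the doses of the second phase are placed in nonincreasing order. Fix $x\in[d_1,d_3)$, and consider the time at which exactly the doses greater than $x$ have been placed. At that time $v_\xi<V_N(A_2)$ on $(x,d_3]$. By continuity, the final design satisfies $v_\xi^+(x)\le V_N(A_2)$. Lemma 3 and (4) now give the upper bound in (5). □

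**Proof of Lemma 2.** Fix $d\in[d_1,d']$. Let $h$ attain the maximum defining $v_\xi^+(d)$, with $h(d)>0$. Thus
$$h(d)^2=v_\xi^+(d),\qquad\|h\|\le N^{-\theta/2},\qquad\int_{(d,1]}h^2d\xi\le1.$$
Put $B=\theta\log N/(8k)$ and
$$\psi(z)=\tanh\kappa(z-d),\qquad q=\frac{\sin^2(B\sqrt\psi)}{\psi},\qquad u=h\,q^{k-1}.$$
The function $q$ is an entire function of $\psi$ and is real on $\mathbb R$. On the strip $|\operatorname{Im}z|<\pi/(4\kappa)$ we have $|\psi|<1$, so $|q|\le e^{2B}$ by the maximum principle. This strip is wider than $S$. Cauchy's estimate therefore gives
$$\sup_S(|u|+|u'|)\le CN^{-\theta/4}.$$
Furthermore $q(d)=B^2$, and $\psi(x)\ge(x-d)\tanh\kappa$ for $d<x\le1$. Hence
$$u(d)=B^{2k-2}h(d),\qquad (x-d)^{k-1}|u(x)|\le(\tanh\kappa)^{1-k}|h(x)|\quad(d<x\le1).\tag{16}$$

Let $M=\log N$, $\eta=N^{-\theta/5}$ and $b=a^{1/k}$. For large $N$ we have $M\sup_S(|u|+|u'|)\le\eta$. For $t\in[0,M]$ define
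$$\phi_t(z)=(b+\eta)(z-d)-t\,u(z),\qquad\mu_t(x)=\{\phi_t(x)\}_+^k.$$
On $S$ we have $|\phi_t'-b-\eta|\le\eta$. In particular $\phi_t'\ge b$ on $\mathbb R$, so $\phi_t$ has a unique real zero $s_t$, and
$$d\le s_t\le d+Mu(d)/b\le d+\eta/b\le d_2.$$

The ratio $\phi_t(z)/(z-s_t)$ is the average of $\phi_t'$ over a segment in $S$. Its $k$-th power is therefore at least $a$ on $\mathbb R$, and has modulus at most $(b+2\eta)^k\le L$ on $S$. Thus $\mu_t\in\mathcal M$, with threshold $s_t$.

We have $|u(s_t)-u(d)|\le(\eta/M)(s_t-d)\le\eta\,u(d)/b$. Implicit differentiation gives, uniformly in $t$,
$$\frac{\partial s_t}{\partial t}=\frac{u(s_t)}{\phi_t'(s_t)}=(1+O(\eta))\,\frac{B^{2k-2}h(d)}{b}.\tag{17}$$

For $x\le d$, $\mu_t(x)=0$ for every $t$. For $d<x\le1$, the map $t\mapsto\mu_t(x)$ is Lipschitz, and $\{\phi_t(x)\}_+\le2b(x-d)$. By (16),
$$|\partial_t\mu_t(x)|\le\Gamma|h(x)|,\qquad\Gamma=k\,(2b/\tanh\kappa)^{k-1}.$$
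In both the fixed and the random design, the Fisher information for $t$ is therefore
$$I(t)=\int(\partial_t\mu_t)^2d\xi\le\Gamma^2\quad\text{for almost every }t.$$

Take the prior density $\varpi(t)=(2/M)\sin^2(\pi t/M)$ on $[0,M]$. It vanishes at the endpoints and has Fisher information $4\pi^2/M^2$. The van Trees inequality (Gill and Levit, 1995) states that
$$\int E_t(\hat d-s_t)^2\varpi(t)\,dt\ge\frac{\{\int(\partial s_t/\partial t)\,\varpi(t)\,dt\}^2}{\int I(t)\varpi(t)\,dt+4\pi^2/M^2}.$$
By (17), the right side is at least $(1-o(1))B^{4k-4}v_\xi^+(d)/(b\Gamma)^2$, uniformly in $d$ and in the design. When $k=1$ we have $b\Gamma=a$. Taking the supremum over $d$ completes the proof. □

**Proof of Lemma 3.** Write $\bar v=V_N(A)$ and $F(z)=(z-d_0)^kg(z)$. For a random variable $U$, let $\|U\|_2=(EU^2)^{1/2}$. By (4), $N\bar v\to\infty$ and $\bar v\le N^{-3/4}$ for large $N$. All bounds below are uniform over $\mathcal M$.

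*Step 1: values of $F$.* For $x\in[d_1,d_3)$, let $\lambda_i(x)$ be the minimizing weights in (9) for the doses greater than $x$. Let $\bar Y_i$ be the mean response at $x_i$, and let $\hat\tau$ be the mean of the responses at doses in $[0,d_1]$. Put
$$\hat F(x)=\sum_{x_i>x}\lambda_i(x)\bar Y_i-\hat\tau.$$
Suppose that $x\ge d_0$. Then $E\bar Y_i=\tau+F(x_i)$ for every term of the sum. By (9), the sum has variance at most $\bar v$. By the Cauchy–Schwarz inequality, $\sum_i|\lambda_i(x)|\le(N\bar v)^{1/2}/\sigma$.

To bound the bias, set
$$\chi(z)=\pi^{-1/2}\int_{-\log N}^{\log N}e^{-(z-s)^2}ds,\qquad G=(\tau+F)\chi.$$
On $S$ we have $|\chi(z)|\le e^{\omega^2}\chi(\operatorname{Re}z)$. So (7) gives $\|G\|^2\le C(\log N)^{2k+1}=o(T)$. By (9) and the reproducing property,
$$\Big|\sum_i\lambda_i(x)G(x_i)-G(x)\Big|\le\|G\|(\bar v/T)^{1/2}=o(\bar v^{1/2}).$$
Also, $|G-\tau-F|\le CN^{-2}$ on $[0,1]$, and $\|\hat\tau-\tau\|_2\le CN^{-1/2}$. Altogether,
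$$\|\hat F(x)-F(x)\|_2\le(1+o(1))\,\bar v^{1/2},\qquad d_0\le x<d_3.\tag{18}$$

*Step 2: derivatives of $F$.* Let $r=\min\{\omega/2,(d_3-d_2)/3\}$ and $p=\lceil3\log N\rceil$. For polynomials $P$ of degree at most $p$, Markov's inequality gives
$$|P^{(j)}(0)|\le(2p^2/r)^j\max_{[0,r]}|P|.$$
By duality there is a finitely supported signed measure $\nu_j$ on $[0,r]$, of total variation at most $(2p^2/r)^j$, such that $\int P\,d\nu_j=P^{(j)}(0)$ for all these $P$. Define
$$\hat F_j(t)=\int\hat F(t+s)\,\nu_j(ds),\qquad 0\le j\le k,\quad d_1\le t\le d_2+r.$$
The Taylor polynomial of $F$ of degree $p$ at $t$ has error at most $C2^{-p}\le CN^{-2}$ on $[t,t+r]$. Hence (18) and Minkowski's inequality give
$$\|\hat F_j(t)-F^{(j)}(t)\|_2\le(1+o(1))(2p^2/r)^j\,\bar v^{1/2},\qquad d_0\le t\le d_2+r.\tag{19}$$
If the same weights are applied to only $m'$ of the $m$ replicates at each dose, the bound is multiplied by at most $(m/m')^{1/2}$.

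*Step 3: a pilot estimator.* At each dose set aside $J=\lceil32\log N\rceil$ groups of $\lfloor m/\log^2N\rfloor$ replicates. This uses $o(m)$ replicates. Compute $\hat F_j(t)$ separately from each group, and let $\tilde F_j(t)$ be the median of the $J$ values. Put $\eta=N^{-1/3}$, and let $\mathcal T$ be the grid with spacing $\eta$ in $[d_1,d_2+r]$ that starts at $d_1$.

For $t\ge d_0$ and large $N$, (19) and Chebyshev's inequality show that each group errs by more than $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le N^{-4}$. Thus the event
$$\mathcal E=\{|\tilde F_j(t)-F^{(j)}(t)|\le\eta\ \text{ for all }j\le k\text{ and all }t\in\mathcal T\text{ with }t\ge d_0\}$$
has probability at least $1-N^{-2}$.

For $t\in[d_0,1]$ we have
$$C^{-1}(t-d_0)\le\max_{j<k}|F^{(j)}(t)|\le C(t-d_0).\tag{20}$$
The upper bound holds because these derivatives vanish at $d_0$. For small $t-d_0$, the lower bound follows from
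$$F^{(k-1)}(t)=k!\,g(d_0)(t-d_0)+O((t-d_0)^2).\tag{21}$$
For the remaining $t$, it follows from $F(t)\ge a(t-d_0)^k$.

Let $\tilde t$ be the largest $t\in\mathcal T$ with $\max_{j<k}|\tilde F_j(t)|\le\eta\log N$. On $\mathcal E$, the first grid point that is at least $d_0$ meets this condition. By (20), on $\mathcal E$,
$$0\le\tilde t-d_0\le C\eta\log N,\qquad\tilde F_k(\tilde t)=k!\,g(d_0)+O(\eta\log N).\tag{22}$$

*Step 4: a Newton step.* Compute $\hat F_{k-1}$ from the remaining replicates. Let $\hat d$ be the projection onto $[d_1,d_2]$ of
$$\tilde t-\hat F_{k-1}(\tilde t)/\tilde F_k(\tilde t),$$
and let $\hat d=d_1$ if this expression is undefined. By (21) and (22), on $\mathcal E$,
$$|\hat d-d_0|\le\frac{1+o(1)}{k!\,a}\,\big|\hat F_{k-1}(\tilde t)-F^{(k-1)}(\tilde t)\big|+C\eta^2\log^2N.$$
The last term is $o(N^{-1/2})$. The remaining replicates are independent of $\tilde t$ and $\mathcal E$, so (19) applies conditionally on the pilot data. The complement of $\mathcal E$ contributes at most $N^{-2}$ to the risk. Therefore
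$$E(\hat d-d_0)^2\le(1+o(1))\,\frac{(2p^2/r)^{2k-2}}{(k!\,a)^2}\,\bar v,$$
as required. □

### A.2 Proof of Corollary 1

The risk $R(N,n)$ is nonincreasing in $n$, and Theorem 1 also holds along subsequences. The lower bound in (i), and sufficiency in (i) and (ii), follow from (4), (5) and the definition of $V_N$.

Suppose that $n=o(\log^2N)$ along a subsequence. Increase $n$ to $\max\{n,\lceil\log^{3/2}N\rceil\}$. Then Theorem 1 applies, and $NV_N(A)/\log^2N\to\infty$. This proves necessity in (i).

Next suppose that, along a subsequence, $n=O(\log N)$ and $R(N,n)\le N^{-1+\theta_N}$ with $0<\theta_N\to0$. Choose $t_N\to\infty$ with $t_N\theta_N\to0$ and $t_N\le\log^{1/2}N$. Applying (5) with $\lceil t_N\log N\rceil$ doses gives $R(N,n)\ge N^{-1+c/t_N}$ for some $c>0$. This is a contradiction, which proves necessity in (ii).

If (iii) failed, there would be $N_j\uparrow\infty$ with $R(N_j,\lceil j\log N_j\rceil)>N_j^{-1+\theta}$. This contradicts (ii). □

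### A.3 Proof of Theorem 2

**Lemma 4.** *Fix $\kappa>0$ and $\theta\in[0,1)$, and let $T=N^{-\theta+o(1)}$. Let $\xi=w\sum_{i=1}^n\delta_{i/n}$, where $w=m/\sigma^2$, $N=mn$ and $n/\log N\to\infty$. Then, uniformly for $i/n$ in compact subsets of $(0,1)$,*
$$\frac{4n}{\log^2N}\log\{1+w\,v_\xi^+(i/n)\}=(1-\theta)^2\kappa\,\mathcal C'(\kappa(1-i/n))+o(1).$$

We first deduce the theorem. Let $A<A_1<\max_{[d_1,d_2]}\rho<A_2<A'$.

For the lower bound, take $\kappa<\kappa_0$ close to $\kappa_0$, $d'<d_2$ close to $d_2$, and $T=N^{-\theta}$ with $\theta>0$ small. Lemma 4 gives $\sup_{[d_1,d']}v_\xi^+\ge V_N(A_1)$ for large $N$. Now apply Lemma 2 and (4).

For the upper bound, take $\kappa$ and $T$ as in Lemma 3, and $d_3>d_2$ close to $d_2$. Lemma 1(b) and Lemma 4 give
$$v_\xi^+(x)\le v_\xi^+(\lfloor nx\rfloor/n)\le V_N(A_2),\qquad d_1\le x<d_3.$$
Now apply Lemma 3 and (4). □

**Proof of Lemma 4.** Let $\xi_j$ be the restriction of $\xi$ to its $j$ largest doses. Put $\Lambda_j=\Lambda(\xi_j)$ and $v_j=v_\xi^+(1-j/n)$. By Lemma 1(a),
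$$\Lambda_{j+1}-\Lambda_j=\log(1+wv_j).$$
The kernel is translation invariant, and an extra observation cannot increase a conditional variance. So $v_j$ is nonincreasing in $j$, and $\Lambda_j$ is concave in $j$.

Fix $0<s<\ell<1$. For $j\ge sn$, concavity and Lemma 1(c) give
$$sn\log(1+wv_j)\le\Lambda_j\le C\log^2N.$$
Hence $v_j\le V_N(4C/s)\le N^{-1+o(1)}$. By Lemma 1(b), the same bound holds for $v_\xi^+$ on all of $[0,1-s]$.

Let $J=\lceil n\ell\rceil$. Then $v_{\xi_J}\le v_\xi^+\le N^{-1+o(1)}$ on $[1-\ell,1-s]$, and $\xi_J$ is supported on an interval of length $\ell$. Apply Lemma 1(c) and (d), both with $W=N^{1-\theta+o(1)}$, and then let $s\downarrow0$. This gives
$$\frac{4\Lambda_{\lceil n\ell\rceil}}{\log^2N}\to(1-\theta)^2\,\mathcal C(\kappa\ell),\qquad0<\ell<1.$$
By concavity, each increment $\Lambda_{j+1}-\Lambda_j$ lies between the average increments over blocks on its left and on its right. Since the limit is continuously differentiable in $\ell$, the rescaled increments converge to its derivative, locally uniformly. □

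### A.4 Proof of Theorem 3

Fix $\kappa>0$, $\theta\in[0,1)$ and $d_3\in(d_2,1)$, and let $T=N^{-\theta+o(1)}$. For a probability measure $Q$ on $[0,1]$, write $v(Q,T;d)$ for $v_\xi^+(d)$ with $\xi=NQ/\sigma^2$. Let $Q_1$ be the uniform law and $Q_f$ the law with density $f$. All equivalences below are uniform for $d$ in compact subsets of $(0,1)$.

*Discretization.* Let $Q$ be $Q_1$ or $Q_f$. Suppose that the distribution function of $Q'$ is uniformly within $n^{-1/3}$ of that of $Q$. We claim that, uniformly in such $Q'$,
$$v(Q',T;d)\sim v(Q,T;d).\tag{23}$$
By Bernstein's approximation theorem, each $u\in\mathcal H$ is within $N^{-2}\|u\|$ on $[0,1]$ of a polynomial $P$ of degree $p=O(\log N)$. Markov's and Nikolskii's inequalities give
$$\max_{[d,1]}|(P^2)'|\le Cp^2\max_{[d,1]}P^2\le Cp^4\int_d^1P^2dQ;$$
see DeVore and Lorentz (1993) for these three results. Integrating by parts, and then replacing $P$ by $u$, we get
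$$\Big|\int_{(d,1]}u^2\,d(Q'-Q)\Big|\le Cn^{-1/3}p^4\int_d^1u^2dQ+CN^{-2}\|u\|^2.$$
Here $n^{-1/3}p^4\to0$ and $N^{-1}=o(1/T)$. The ratio of the two quadratic forms in (8) therefore tends to one, uniformly in $u$. This proves (23).

*The uniform density.* Apply (23) with $Q=Q_1$ and with $Q'$ uniform on the grid $\{i/n\}$. Since $n/\log^2N\to\infty$, Lemma 4 gives
$$v(Q_1,T;d)\sim(1-\theta)^2\kappa\,\mathcal C'(\kappa(1-d))\,\frac{\sigma^2\log^2N}{4N}\tag{24}$$
at the grid points. By translation invariance, $v(Q_1,T;d)$ is nondecreasing in $d$. So (24) holds between the grid points as well.

*A general density.* Given $\eta>0$, let $\varphi$ be the exponential of a real trigonometric polynomial of period 2, chosen so that $e^{-\eta}\le\varphi^2/f\le e^\eta$ on $[0,1]$. Both $\varphi$ and $1/\varphi$ are bounded on every horizontal strip. By (7), the map $u\mapsto u\varphi$ is a bijection of $\mathcal H$, and $C_\eta^{-1}\|u\|^2\le\|u\varphi\|^2\le C_\eta\|u\|^2$ for some constant $C_\eta$. Substitution in (8) gives
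$$e^{-2\eta}\,v(Q_1,T/C_\eta;d)\le f(d)\,v(Q_f,T;d)\le e^{2\eta}\,v(Q_1,C_\eta T;d).$$
Relation (24) holds equally for $T/C_\eta$ and $C_\eta T$. Letting $\eta\downarrow0$, we conclude that
$$v(Q_f,T;d)\sim\frac{(1-\theta)^2\kappa\,\mathcal C'(\kappa(1-d))}{f(d)}\cdot\frac{\sigma^2\log^2N}{4N}.\tag{25}$$

*The risk.* The lower bound on the rate follows from (25) and Lemma 2. For the constant when $k=1$, let $\kappa\uparrow\kappa_0$, $\theta\downarrow0$ and $d'\uparrow d_2$.

For the upper bound, fix $A>\max_{[d_1,d_2]}\rho/f$. Take $d_3$ close to $d_2$, and take $\kappa$ and $T$ as in Lemma 3. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical law of the doses satisfies the hypothesis of (23) outside an event of probability at most $2e^{-2n^{1/3}}=o(1/N)$. On that exceptional event we output $d_1$.

Otherwise, a fixed positive fraction of the doses lies in $[0,d_1]$, and (23) and (25) show that the realized design has $v_\xi^+\le V_N(A)$ on $[d_1,d_3)$ for large $N$. Apply Lemma 3 conditionally on the doses. Since $V_N(A)\sim\sigma^2A\log^2N/(4N)$, and $A$ can be arbitrarily close to $\max(\rho/f)$, the result follows. □
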